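# The Limits of Weak Working Set Selection in Exact Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decomposition methods train a support vector machine (SVM) by optimizing a few variables at a time. Chang, Hsu, and Lin proved convergence when every working set offers a fixed fraction $1/M$ of the best linearized decrease. We determine how fast this fraction may vanish. Let $M_k$ be nondecreasing, let subproblems be solved exactly, and allow any number of variables. Convergence is guaranteed for all SVM duals if and only if $\sum 1/M_k=\infty$. For convex objectives with Lipschitz gradient, the exact condition is $\liminf \log M_k/\log k\le 1/2$, and the counterexamples are polynomials of degree four. For continuously differentiable convex objectives, $M_k$ must stay bounded. For SVM duals without the equality constraint, the threshold moves to growth $\exp(k^{o(1)})$.

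**Index Terms**—Counterexamples, decomposition methods, support vector machines, working set selection.

## I. INTRODUCTION

Given labels $a\in\{1,-1\}^n$, training an SVM amounts to solving

$$\min_{x\in\Omega} f(x)=\tfrac12x^TQx-e^Tx,\qquad \Omega=\{x\mid a^Tx=0,\ 0\le x_i\le C\},\tag{1}$$

where $Q$ is positive semidefinite and $e=(1,\dots,1)^T$. Since $Q$ is often too large to store, decomposition methods [1], [2] change only the variables in a small working set $B_k$ at iteration $k$. To measure the quality of a working set $B$, define

$$\Omega_B(x)=\{y\in\Omega\mid y_i=x_i,\ i\notin B\},\qquad G_B(x)=\max_{y\in\Omega_B(x)}\nabla f(x)^T(x-y).$$

We write $G(x)$ when $B$ contains every index.

Chang, Hsu, and Lin [3, Corollary V.1] considered any continuously differentiable $f$. They proved that all limit points are stationary if

$$M_k\,G_{B_k}(x^k)\ge G(x^k)\tag{2}$$

holds with a constant $M_k=M$. Hush and Scovel [4] and List and Simon [5] obtained polynomial iteration bounds from such "rate certifying" working sets. Beck *et al.* [6] placed the condition in a wider framework. In these analyses the fraction stays bounded away from zero.

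A natural question is whether $M_k$ may grow. If $\nabla f$ is Lipschitz, an iteration lowers $f$ by at least a constant times $G_{B_k}(x^k)^2$. For convex $f$, the existing arguments therefore show that $\sum M_k^{-2}=\infty$ is sufficient. This square-sum condition is familiar from Temlyakov's weak greedy algorithms [7], [8], and we borrow from that literature the idea of classifying the admissible sequences.

In this paper we give the classification for nondecreasing $M_k$ and exactly solved subproblems, with (2) required for all large $k$ and with $n$ unrestricted.

| Objective | Convergence is guaranteed if and only if |
|---|---|
| Convex, continuously differentiable | $M_k$ is bounded |
| Convex with Lipschitz gradient, or quartic and convex near $\Omega$ | for every $\beta>1/2$, $M_k\le k^\beta$ infinitely often |
| SVM dual (1) | $\sum 1/M_k=\infty$ |
| SVM dual without $a^Tx=0$ | for every $\gamma>0$, $M_k\le\exp(k^\gamma)$ infinitely often |

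Thus, at the level of generality of [3], no growth of $M_k$ can be allowed. For the SVM itself, $M_k$ may grow like $k\log k$ but not like $k\log^2k$. The square-sum condition is not the exact answer in any of the four cases.

The closest work to our convergence proofs is that of Güntürk and Thao [9]. They bound the displacements of relaxed projections onto finitely many linear subspaces, applied in any order, with relaxation parameters bounded away from $0$ and $2$. We adopt their idea of an induction on the number of available moves. Their theorem does not cover our setting, where the bounds can cut a step arbitrarily short and the objective need not be quadratic.

Section II describes the algorithm. Section III constructs the counterexamples, and Section IV proves the matching convergence results. Bound-constrained formulations are treated in Section V. Section VI gives an application to working set selection, and Section VII concludes.

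## II. GENERAL ALGORITHM

We minimize over $\Omega$ a function from one of three classes:

- $\mathcal F_0$: convex and continuously differentiable on an open convex set containing $\Omega$.
- $\mathcal F_1$: as in $\mathcal F_0$, with Lipschitz gradient on such a set.
- $\mathcal F_2$: $f(x)=F(Ax)+b^Tx$, where $F$ is strongly convex with Lipschitz gradient on the whole space.

Problem (1) belongs to $\mathcal F_2$, with $A=Q^{1/2}$. The optimal value is denoted by $f^*$. The algorithm is as follows.

Step 1) Choose $x^1\in\Omega$ and set $k=1$.

Step 2) Choose any working set $B_k$.

Step 3) Let $x^{k+1}$ minimize $f$ on $\Omega_{B_k}(x^k)$. Increase $k$ and return to Step 2).

We call the resulting sequence a *run*, and say that it *converges* if $f(x^k)\to f^*$. Write $g^k=\nabla f(x^k)$ and $G_k=G_{B_k}(x^k)$. Exact minimization is an admissible step in [3], so our counterexamples also apply to the more permissive step rule used there.

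**Definition II.1:** A sequence $1\le M_1\le M_2\le\cdots$ is *safe* for a class of problems if, on every problem of the class, every run that satisfies (2) for all large $k$ converges.

Safety depends on how slowly $G_k$ can decay.

**Lemma II.2:** Let $f\in\mathcal F_0$ and $\Gamma=\max_\Omega G$.

1) If $G_k\ge\Gamma/M_k$, then (2) holds at iteration $k$.
2) If a nonconvergent run satisfies (2) for all large $k$, then there is $c>0$ such that $G_k\ge c/M_k$ for all large $k$.

*Proof:* Part 1) is immediate. For 2), convexity gives $G(x^k)\ge f(x^k)-f^*$, and the right side decreases to a positive limit. ∎

The next lemma records what we need from exact minimization. Let $e_i$ be the $i$th unit vector and $\mathcal U_0=\{(a_ie_i-a_je_j)/\sqrt2\mid i\ne j\}$.

**Lemma II.3:** For every run with $f\in\mathcal F_0$,

$$G_k\le f(x^k)-f(x^{k+1})+C\sqrt n\,\|g^{k+1}-g^k\|.\tag{3}$$

Moreover, $x^{k+1}-x^k$ is a nonnegative combination of vectors $u\in\mathcal U_0$ with $u^Tg^{k+1}\le0$.

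*Proof:* For $y\in\Omega_{B_k}(x^k)$, optimality of $x^{k+1}$ and convexity give

$$(x^k-y)^Tg^{k+1}\le(x^k-x^{k+1})^Tg^{k+1}\le f(x^k)-f(x^{k+1}).$$

Since $\|x^k-y\|\le C\sqrt n$, (3) follows.

Put $d=x^{k+1}-x^k$. The numbers $a_id_i$ sum to zero. Matching their positive and negative parts writes $d$ as a positive combination of vectors $u\in\mathcal U_0$ whose nonzero entries agree in sign with those of $d$. For each such $u$, the direction $-u$ is feasible for the subproblem at $x^{k+1}$. Hence $u^Tg^{k+1}\le0$. ∎

## III. COUNTEREXAMPLES

All working sets in this section have two elements. We begin with a single SVM that serves for every summable sequence.

**Lemma III.1:** There is an instance of (1), with $n=7$ and $Q$ positive definite, that has the following property. For every positive nonincreasing sequence with $\sum s_k\le1$, some nonconvergent run has $G_k\ge s_k$ for all $k$.

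*Proof:* Take $a=(1,1,1,1,1,1,-1)$, $C=8$, $x^1=(0,4,0,2,1,1,8)$, and the positive definite form

$$x^TQx=x_1^2-x_1\sigma+(x_1+x_2)^2+\sum_{i=3}^7x_i^2,\qquad \sigma=x_4-x_6.$$

Whenever $x_1=0$ at iteration $k$, we proceed in one of two ways.

If $\sigma\ge2s_k$, we note that $x_5$ equals one of $x_4,x_6$, and pair it with the other. The subproblem averages these two variables, which halves $\sigma$ and again leaves $x_5$ equal to one of $x_4,x_6$. All three stay in $[1,2]$, so $G_k\ge\sigma$.

If $\sigma<2s_k$, we use $\{1,2\}$ and then $\{1,3\}$. The relevant gradient differences are

$$g_2-g_1=\sigma/2-x_1,\qquad g_1-g_3=2x_1-\sigma/2+x_2-x_3.$$

As long as $x_2\ge3$ and $x_3\le1$, the first step sets $x_1=\sigma/2$, and the second transfers all of it to $x_3$. Both working sets have $G_B\ge\sigma$. The amount passed from $x_2$ to $x_3$ is less than $s_k$. The total passed is therefore at most one, so $x_2\ge3$ and $x_3\le1$ hold throughout.

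By construction, $\sigma\ge s_k$ at every iteration, so $G_k\ge s_k$. Finally, $g_2-g_3\ge2$ at every iterate. Moving one unit from $x_2$ to $x_3$ would lower $f$ by at least one, so $f(x^k)\ge f^*+1$. ∎

The other two examples are described as exact coordinate descent for a function $\Phi$ on $[-3,3]^m$. To put them in our setting, take $C=6$ and variables $x_0,\dots,x_m$ with label $1$. Give each a twin with label $-1$ and the same initial value, and let

$$f(x)=x_0+\Phi(x_1-3,\dots,x_m-3).\tag{4}$$

A working set consisting of two twins performs one coordinate minimization. We start with $x_0=3$ and never select it, so the run does not converge. The arguments of $\Phi$ will stay in $[-2,2]$. Hence $G_k$ is at least the absolute value of the selected partial derivative.

**Lemma III.2:** If $M_k\ge1$ and $M_k\to\infty$, there are $f\in\mathcal F_0$ with $n=6$ and a nonconvergent run with $G_k\ge M_k^{-1/2}$ for all $k$.

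*Proof:* For $m\ge0$, choose $K_m\ge1$ such that $M_k\ge4^m$ whenever $k\ge K_m$. Choose a continuous nondecreasing function $\omega\le1/4$ that vanishes exactly on $(-\infty,0]$ and satisfies $\omega(2^{2-m})\le1/(8K_m)$. Put $w(p)=\int_0^p\omega$. With $p=z+v$ and $r=z-v$, define

$$\Psi(z,v)=p+2\sqrt{r^2+w(p)^2},\qquad \Phi=\max\{\Psi,0\}^2.$$

Since $w$ is convex and nonnegative, $\Psi$ and $\Phi$ are convex. The function $\Psi$ is Lipschitz. It is continuously differentiable off the half-line $r=0$, $p\le0$, on which $\Psi\le0$. Thus $\Phi$ is continuously differentiable.

Suppose that $z>v>0$ and we minimize in $z$. We have

$$\partial_z\Psi=1+\frac{2(r+w\omega)}{\sqrt{r^2+w^2}}.$$

This is at least $1$ for $z\ge v$. At $z=v-w(2v)$ it is at most $1-3/(2\sqrt2)<0$. Since $w(2v)\le v/2$, the minimum of $\Psi$ on this line is positive, and the new $z$ lies in $(v-w(2v),v)$. Before the step, $\partial_z\Phi\ge2\Psi\ge4v$.

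Start at $(2,1)$ and always update the larger coordinate. The smaller coordinate $y_k$ then satisfies

$$y_1=1,\qquad y_k/2\le y_k-w(2y_k)<y_{k+1}<y_k,\qquad G_k\ge4y_k.$$

The claim is clear if $y_k\ge1/2$. Otherwise, take $m\ge0$ with $2^{-m-2}\le y_k<2^{-m-1}$. The first term of the sequence that is at most $2^{1-m}$ is at least $2^{-m}$. Every later step is shorter than $w(2^{2-m})\le2^{-m-1}/K_m$. Therefore $k\ge K_m$, and $G_k\ge2^{-m}\ge M_k^{-1/2}$. ∎

The last example stacks several zigzags. Every step at one level reverses the force on the next level, which then crosses its whole range in small steps.

**Lemma III.3:** For each $d\ge2$ there are a polynomial $f\in\mathcal F_1$ of degree four, with $n=8d+2$, and a nonconvergent run such that, for some $c>0$ and all large $k$,

$$G_k\ge c\,k^{-\beta_d},\qquad \beta_d=\frac{2^{d-1}}{2^d-2}.$$

*Proof:* Constants in $O(\cdot)$ depend only on $d$, and $\epsilon>0$ is sufficiently small in terms of $d$.

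*The objective.* Let

$$\phi(r,\sigma,p)=\tfrac12(r^2+\sigma^2)(1+\epsilon^3p^2)-\epsilon^2pr\sigma.$$

For $|p|<7$, the Hessian block in $(r,\sigma)$ is at least $I/2$. The mixed block has norm at most $2\epsilon^2\sqrt{r^2+\sigma^2}$, and $\phi_{pp}=\epsilon^3(r^2+\sigma^2)$. The Schur complement is nonnegative, so $\phi$ is convex there.

Use variables $z_j,v_j,\sigma_j,\tau_j$ for $1\le j\le d$. Put $p_j=z_j+v_j$, $r_j=z_j-v_j$, and $p_{d+1}=0$. Define

$$\Phi=\frac\epsilon2p_1^2+\sum_{j=1}^d\Big[\phi(r_j,\sigma_j,p_{j+1})+\tfrac12(\sigma_j-\tau_j)^2+\tfrac12\tau_j^2\Big].$$

Then $\partial\Phi/\partial z_j=\rho_j-H_j$ and $\partial\Phi/\partial v_j=-\rho_j-H_j$, where

$$\rho_j=r_j(1+\epsilon^3p_{j+1}^2)-\epsilon^2p_{j+1}\sigma_j,$$

$$H_1=-\epsilon p_1,\qquad H_{j+1}=\epsilon^2r_j\sigma_j-\epsilon^3p_{j+1}(r_j^2+\sigma_j^2).\tag{5}$$

On the box, $\Phi$ is quadratic in each single $z_j$ or $v_j$, with second derivative in $[1,2]$.

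*The run.* Start with $z_1=v_1=1/2$, all other $z_j,v_j$ zero, and $\sigma_j=\tau_j=1$. We use three operations at level $j$.

- A *tick* minimizes in $\tau_j$ and then in $\sigma_j$.
- A *move* minimizes in $z_j$ if $\rho_jH_j\le0$, and in $v_j$ otherwise.
- A *sweep*, for $j\ge2$, repeats the following until $p_j\operatorname{sign}H_j\ge1$: make a move at level $j$ and then, if $j<d$, a sweep at level $j+1$.

The run consists of rounds. At the start of a round, fix $s_1=\epsilon p_1$ and $s_{j+1}=\epsilon^2s_j^2$. At each level, tick while $\sigma_j>5s_j$. Then make one move at level 1, followed by a sweep at level 2.

*Invariants.* We show by induction along the run that

$$|p_j|\le2,\qquad \sigma_j\ge s_j,\qquad |r_j|\le4\cdot20^js_j,\tag{6}$$

and that before and after a move at level $j$, the force $H_j$ has the same sign and satisfies

$$20^{-j}s_j\le|H_j|\le20^js_j.\tag{7}$$

A tick sets $\tau_j=\sigma_j/2$ and then replaces $\sigma_j$ by

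$$\frac{\sigma_j/2+\epsilon^2p_{j+1}r_j}{2+\epsilon^3p_{j+1}^2}\in[\sigma_j/5,\ \sigma_j/3].$$

Thus $\tau_j\ge\sigma_j$ before every tick, and both selected derivatives are at least $\sigma_j\ge s_j$. For the rest of the round, $s_j\le\sigma_j\le5s_j$.

In a move, the selected derivative has absolute value $|\rho_j|+|H_j|=O(s_j)$. So $p_j$ advances in the direction of $H_j$ by at least $|H_j|/2$ and at most $O(s_j)$. On both sides of the move, $\rho_j=r_j+O(\epsilon^2s_j)$. Afterwards $\rho_j=\pm H_j$, with the sign opposite to that of the previous $\rho_j$ if the latter was nonzero. By (7), the move leaves

$$\tfrac12\,20^{-j}s_j\le|r_j|\le2\cdot20^js_j.\tag{8}$$

At level 1, a move multiplies $p_1$ by a factor in $[1-O(\epsilon),\,1-\epsilon/2]$. This proves (7) for $j=1$. It also shows that each $s_j$ decreases by a factor $1-O(\epsilon)$ between rounds. Every level moves in every round, so (8) preserves the bound on $r_j$ in (6). Furthermore, $\rho_j$ still has the sign of $r_j$ when the next move at level $j$ begins. Hence successive moves leave $r_j$ with alternating signs.

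During the sweep that follows a move at level $j$, (5) gives

$$H_{j+1}=\epsilon^2r_j\sigma_j+O(\epsilon s_{j+1})\qquad\text{whenever }|p_{j+1}|\le2.$$

By (8), this force has the sign of $r_j$ and satisfies (7). Successive sweeps at a given level therefore have opposite directions. Each starts with $p_j\operatorname{sign}H_j\le0$ and ends, after finitely many moves, with this quantity in $[1,2]$. This completes the induction. It also shows that all variables stay in $[-2,2]$.

*Counting.* From now on, the positive constants $c$ may depend on $\epsilon$ as well. A sweep at level $j$ has at least $c/s_j$ moves, and $s_j$ is a constant multiple of $s_1^{2^{j-1}}$. A round therefore has at least

$$c\prod_{j=2}^ds_j^{-1}\ge c\,s_1^{-(2^d-2)}$$

iterations, each with $G_k\ge c\,s_1^{2^{d-1}}$. The value of $s_1$ in the preceding round is at most twice the current one. So $k\ge c\,s_1^{-(2^d-2)}$ in every round after the first, and the claim follows. ∎

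## IV. CONVERGENCE PROOF

We now bound $G_k$ along arbitrary runs. The proofs remove one direction at a time and treat its contribution as an error, so we need a slightly more general object than a run.

Let $\mathcal U$ be a finite set of unit vectors and let $f$ be convex and differentiable. A *$\mathcal U$-path* with errors $\xi^k$ is a finite sequence satisfying

$$x^{k+1}-x^k=\sum_{u\in\mathcal U}\alpha_{k,u}u+\xi^k,\qquad \alpha_{k,u}\ge0,\qquad \alpha_{k,u}\,u^Tg^{k+1}\le0.$$

Put $f_k=f(x^k)$ and $D_{i,j}=f_i-f_j-(x^i-x^j)^Tg^j\ge0$. The path is *$\Lambda$-regular* if, for all $i,j$,

$$\|x^i-x^j\|\le\Lambda,\quad \|g^i\|\le\Lambda,\quad \sum_k\|\xi^k\|\le\Lambda,\quad \|g^i-g^j\|^2\le\Lambda D_{i,j}.\tag{9}$$

By Lemma II.3, every finite part of a run is a $\mathcal U_0$-path without errors. If $f\in\mathcal F_1$, all these parts are regular with a common $\Lambda$. To obtain the last inequality in (9), take a gradient step from $x^i$ for the function $f(x)-x^Tg^j$, which is minimized at $x^j$. A sufficiently small fixed step size keeps the new point in the domain.

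Define the *cost* of step $k$ as

$$c_k=D_{k,k+1}+\sum_u\alpha_{k,u}|u^Tg^{k+1}|+\|\xi^k\|=f_k-f_{k+1}+(\xi^k)^Tg^{k+1}+\|\xi^k\|.\tag{10}$$

In the next two lemmas, constants depend only on $\mathcal U$ and $\Lambda$. By (10), a regular path has total cost $O(1)$.

**Lemma IV.1:** Let $\theta=4^{-|\mathcal U|-1}$. On a $\Lambda$-regular path of total cost at most $\lambda>0$, any two gradients differ by $O(\lambda^\theta)$.

*Proof:* We may assume that $\lambda$ is small. The intervals $(s^4,s]$ with $s=\lambda^{4^{-j}}$, $1\le j\le|\mathcal U|+1$, are disjoint. One of them contains none of the numbers $|u^Tg^1|$. Fix that $s$, so that $\lambda\le s^4$ and $s\le\lambda^\theta$. Call $u$ *flat* if $|u^Tg^1|\le s^4$, and *steep* otherwise.

We prove by induction that $\|g^k-g^1\|\le s/4$. Suppose this holds up to index $k$. By (9), $\|g^{k+1}-g^k\|\le\sqrt{\Lambda\lambda}\le s/4$. Thus each steep $u$ has $|u^Tg^i|\ge s/2$ for $i\le k+1$, and the coefficients of steep directions in the first $k$ steps sum to at most $2\lambda/s\le2s^3$. Hence

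$$x^{k+1}-x^1=y+O(s^3),$$

where $y$ lies in the span of the flat directions and has norm $O(1)$. Expanding $y$ in a basis of flat directions gives $|y^Tg^1|=O(s^4)$. Also, (10) gives $f_{k+1}-f_1\le\Lambda\lambda$. Therefore $D_{k+1,1}=O(s^3)$, and (9) yields $\|g^{k+1}-g^1\|=O(s^{3/2})\le s/4$. ∎

**Lemma IV.2:** There is $\gamma\in(0,1]$, depending only on $|\mathcal U|$, such that for $0<t\le1$ a $\Lambda$-regular path has $O(t^{\gamma-2})$ steps with $\|g^{k+1}-g^k\|\ge t$.

*Proof:* Call such steps *large*. Each has $D_{k,k+1}\ge t^2/\Lambda$, so it suffices to consider small $t$. We use induction on $|\mathcal U|$. If $\mathcal U$ is empty, (9) implies $\|g^{k+1}-g^k\|\le\Lambda\|\xi^k\|$, and $\gamma=1$ works.

Otherwise, let $\gamma'$ be the exponent for one direction fewer. Set

$$\lambda=t^{\gamma'\theta/6},\qquad \delta=\lambda^{3/\theta}=t^{\gamma'/2}.$$

After discarding $O(1/\lambda)$ steps, the path splits into $O(1/\lambda)$ segments of cost at most $\lambda$. Split each segment into a head and a tail at the first index $i$ with $\max_u|u^Tg^i|\le\lambda^2$. If there is no such index, the whole segment is a head.

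Consider a tail from $i$ to $j$. By (10) and convexity,

$$\sum_{k=i}^{j-1}D_{k,k+1}\le-\Big(x^j-x^i-\sum_{k=i}^{j-1}\xi^k\Big)^Tg^i+\sum_{k=i}^{j-1}(\xi^k)^T(g^{k+1}-g^i).$$

The vector in large parentheses is bounded and lies in the span of $\mathcal U$, so the first term is $O(\lambda^2)$. The second is $O(\lambda^{1+\theta})$ by Lemma IV.1. All tails together thus contain $O(\lambda^\theta t^{-2})$ large steps.

After discarding $O(1/\delta)$ further steps, the heads split into $O(1/\delta)$ pieces of cost at most $\delta$. At the start of a piece, some $u$ has $|u^Tg|>\lambda^2$. By Lemma IV.1, the gradient varies by only $O(\lambda^3)$ on that piece. The coefficients of $u$ therefore sum to at most $2\delta/\lambda^2\le1$. Absorbing these terms into the errors gives a $(\Lambda+1)$-regular path with one direction fewer, which has $O(t^{\gamma'-2})$ large steps.

The total count is $O\big(t^{-2}(\lambda^\theta+t^{\gamma'}/\delta)\big)$. So we may take $\gamma=\gamma'\theta^2/6$. ∎

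Under strong convexity, Lemma IV.1 can be applied at every scale. This bounds the length of the path.

**Lemma IV.3:** Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient on the whole space. Every $\mathcal U$-path satisfies

$$\sum_k\|x^{k+1}-x^k\|\le K\Big(\max_{u\in\mathcal U}|u^Tg^1|+\sum_k\|\xi^k\|\Big),$$

where $K$ depends only on $\mathcal U$, $\mu$, and $L$, and an empty maximum is zero.

*Proof:* We use induction on $|\mathcal U|$, the empty case being trivial. Let $V$ be the span of $\mathcal U$, and let $\pi(x)$ minimize $f$ on $x+V$. Define

$$R(x)=\sqrt{f(x)-f(\pi(x))}.$$

The three quantities $R(x)$, $\|x-\pi(x)\|$, and $\max_u|u^T\nabla f(x)|$ agree up to constant factors. Since $\nabla f(\pi(x))\perp V$, convexity gives

$$f(\pi(y))\ge f(\pi(x))+(y-x)^T\nabla f(\pi(x)).\tag{11}$$

Subtracting (11) from the quadratic upper bound for $f(y)$ at $x$, we obtain

$$R(y)^2\le R(x)^2+L\|x-\pi(x)\|\,\|y-x\|+\tfrac L2\|y-x\|^2.$$

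Thus $R$ is Lipschitz, with some constant $K_0$.

The points $x^k+\xi^k$ and $x^{k+1}$ lie in the same translate of $V$, and convexity gives $f(x^{k+1})\le f(x^k+\xi^k)$. Writing $R_k=R(x^k)$, we get

$$R_{k+1}\le R_k+K_0\|\xi^k\|,\qquad \|x^{k+1}-x^k\|=O(R_k+\|\xi^k\|).\tag{12}$$

Put $b_k=R_k-R_{k+1}+(K_0+1)\|\xi^k\|$, so that $b_k\ge\|\xi^k\|$. Both $\sum b_k$ and $\max R_k$ are $O(R_1+\sum\|\xi^k\|)$.

Fix a small $\eta\in(0,1)$ and divide the path into epochs. An epoch starting at index $i$ has scale $\rho=R_i$. It is closed by the first step at which the sum of its $b_k$ reaches $\eta\rho$. The last epoch may remain open. The scales sum to $O\big((R_1+\sum\|\xi^k\|)/\eta\big)$, and (12) bounds the closing steps. It remains to show that an epoch with $\rho>0$, without its closing step, has length $O(\rho)$.

On this part, the error norms sum to at most $\eta\rho$, and $(1-\eta)\rho\le R_k=O(\rho)$. The points $x^k$ and $x^i+\sum_{l=i}^{k-1}\xi^l$ lie in the same translate of $V$, and both have $R=O(\rho)$. Hence $\|x^k-x^i\|=O(\rho)$. The points $y^k=(x^k-x^i)/\rho$ therefore form a $\Lambda$-regular $\mathcal U$-path for

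$$\tilde f(y)=\rho^{-2}\big[f(x^i+\rho y)-f(\pi(x^i))-\rho\,y^T\nabla f(\pi(x^i))\big],$$

with $\Lambda$ independent of $\rho$ and $\eta$. We have $\tilde f(y^i)=1$, while (11) gives $\tilde f(y^k)\ge R_k^2/\rho^2\ge(1-\eta)^2$. By (10), the rescaled path has cost $O(\eta)$.

Choose $u$ with $|u^Tg^i|\ge c\rho$, where $c>0$ is a constant. If $\eta$ is a sufficiently small constant, Lemma IV.1 gives $|u^Tg^k|\ge c\rho/2$ throughout this part. The original coefficients of $u$ then sum to $O(\rho)$. Absorb these terms into the errors. The induction hypothesis now bounds the length by $O(\rho)$. ∎

**Theorem IV.4:** Consider any run, with arbitrary working sets.

1) If $f\in\mathcal F_0$, then $G_k\to0$.
2) If $f\in\mathcal F_1$, then $\sum G_k^p<\infty$ for some $p\in(1,2)$ depending only on $n$.
3) If $f\in\mathcal F_2$, then $\sum G_k<\infty$.

*Proof:* The decreases $f_k-f_{k+1}$ are summable. By (3), it suffices to prove each claim for $\|g^{k+1}-g^k\|$.

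For 1), let $(x,y)$ be a limit point of $(x^k,x^{k+1})$. By (10), $D_{k,k+1}\to0$. So $x$ minimizes the convex function $z\mapsto f(z)-z^T\nabla f(y)$ on an open set, and $\nabla f(x)=\nabla f(y)$.

Part 2) follows from Lemma IV.2 with any $p\in(2-\gamma,2)$, by summing over dyadic values of $t$.

For 3), write $f(x)=F(Ax)+b^Tx$. The costs are summable, so Lemma IV.1 shows that $g^k$ converges. Its limit is $\bar g=\nabla f(\bar x)$, where $\bar x$ is any limit point of the run. By (10), the directions with $u^T\bar g\ne0$ have summable coefficients. The remaining directions satisfy

$$u^Tg^k=(Au)^T\big(\nabla F(Ax^k)-\nabla F(A\bar x)\big).$$

Thus the points $Ax^k$ form paths for the strongly convex function $F(w)-w^T\nabla F(A\bar x)$. The directions are the normalized nonzero vectors $Au$ with $u^T\bar g=0$, and the errors are summable. Lemma IV.3 gives $\sum\|Ax^{k+1}-Ax^k\|<\infty$, and hence $\sum\|g^{k+1}-g^k\|<\infty$. ∎

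Combining these bounds with Section III gives our main result.

**Theorem IV.5:** Let $1\le M_1\le M_2\le\cdots$.

1) The sequence is safe for $\mathcal F_0$ if and only if it is bounded.
2) It is safe for $\mathcal F_1$ if and only if, for every $\beta>1/2$, $M_k\le k^\beta$ for infinitely many $k$. The same criterion holds for the polynomials of degree four in $\mathcal F_1$.
3) It is safe for $\mathcal F_2$ if and only if $\sum1/M_k=\infty$. The same criterion holds for the SVM duals (1).

In each case, an unsafe sequence already fails with working sets of size two.

*Proof:* Suppose that a nonconvergent run satisfies (2) for all large $k$. Lemma II.2 gives $1/M_k=O(G_k)$. By Theorem IV.4, the three cases give, respectively,

$$M_k\to\infty,\qquad \sum M_k^{-p}<\infty\ \text{ for some }p<2,\qquad \sum1/M_k<\infty.$$

In the second case, monotonicity gives $M_k\ge ck^{1/p}$. Each conclusion contradicts the corresponding criterion, which proves sufficiency. In case 1), this direction is the result of [3].

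For necessity we use Lemma II.2, part 1). In case 1), Lemma III.2 gives $M_kG_k\to\infty$. In case 2), suppose that $M_k>k^\beta$ for some $\beta>1/2$ and all large $k$. Lemma III.3, with $\beta_d<\beta$, again gives $M_kG_k\to\infty$. In case 3), apply Lemma III.1 with $s_k=\min\{\eta,\Gamma/M_k\}$, choosing $\eta>0$ so small that $\sum s_k\le1$. ∎

## V. BOUND-CONSTRAINED FORMULATIONS OF SVM

Now let $\Omega=[0,C]^n$. Theorem IV.4 remains valid, with $\mathcal U_0=\{\pm e_i\}$. The examples of Lemmas III.2 and III.3 work without the twins. So parts 1) and 2) of Theorem IV.5 are unchanged.

Part 3), however, changes completely. The next lemma adapts the counting argument of [9] to a box, using an error bound of the kind developed in [10], [11]. We need Hoffman's theorem [12]: the distance to a nonempty polyhedron is at most a constant times the constraint violation, with a constant that depends only on the constraint matrix.

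**Lemma V.1:** Let $\Omega=[0,C]^n$ and $f\in\mathcal F_2$. For $0<t\le1/2$, a run has $O(\log^n(1/t))$ iterations with $G_k\ge t$. The constant depends only on the problem.

*Proof:* For an index set $S$, let $\Delta_S(x)=f(x)-\min_{\Omega_S(x)}f$. Also put

$$\delta_i(x)=\max\{-\nabla f(x)_i\,h-h^2/2\mid 0\le x_i+h\le C\}.$$

Let $\bar x$ minimize $f$ on $\Omega_S(x)$. Strong convexity of $F$ gives

$$\|A(x-\bar x)\|^2=O(\Delta_S(x)).\tag{13}$$

Since $\Omega$ is bounded, it follows that $|b^T(x-\bar x)|^2=O(\Delta_S(x))$ as well. The minimizers are the points $y\in\Omega_S(x)$ with $Ay=A\bar x$ and $b^Ty=b^T\bar x$. By Hoffman's theorem, we can choose $\bar x$ with $\|x-\bar x\|^2\le K\Delta_S(x)$, where $K\ge1$ is independent of $x$ and $S$. Testing the displacement $(\bar x-x)/K$ yields

$$\Delta_S(x)\le2K\sum_{i\in S}\delta_i(x).\tag{14}$$

Consider a segment of the run that starts at $x^l$ and lowers $f$ by $\Delta$ in total. Let $S_j$ be the union of its working sets before step $j$. We claim that $\delta_i(x^l)=O(\Delta)$ for all $i\in S_j$. This is vacuous for $j=l$.

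If the claim holds for $S_j$, then (14) gives $\Delta_{S_j}(x^j)\le\Delta_{S_j}(x^l)=O(\Delta)$. By (13), $\|g^j-g^l\|^2=O(\Delta)$. A new index $i\in B_j\setminus S_j$ has $x^j_i=x^l_i$. It also has $\delta_i(x^j)=O(\Delta)$, since the exact step is at least as good as any step in coordinate $i$ alone. Therefore

$$\delta_i(x^l)\le2\delta_i(x^j)+\|g^j-g^l\|^2=O(\Delta).$$

The set $S_j$ grows at most $n$ times, so the constants stay bounded and the claim follows. By (14), a segment whose working sets have union $S$ multiplies $\Delta_S$ by at most a fixed factor less than one.

Let $N_m$ be the largest number of iterations with $G_k\ge t$ in a segment that uses at most $m$ indices. Let $S$ be the set of indices used by such a segment. Cut the segment into shortest consecutive stretches that use all of $S$, with a possibly incomplete last stretch. An iteration with $G_k\ge t$ lowers $f$ by at least $ct^2$, so it lies in one of the first $O(\log(1/t))$ stretches. Each stretch, without its last step, uses fewer than $m$ indices. Hence $N_m=O(\log(1/t))(N_{m-1}+1)$, with $N_0=0$. ∎

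**Theorem V.2:** A sequence $1\le M_1\le M_2\le\cdots$ is safe for bound-constrained SVM duals if and only if, for every $\gamma>0$, $M_k\le\exp(k^\gamma)$ for infinitely many $k$.

*Proof:* Suppose that the sequence is unsafe. By Lemma II.2, some run has $G_j\ge c/M_k$ whenever $k_0\le j\le k$. Lemma V.1 then gives $\log M_k\ge c'k^{1/n}$ for large $k$, so the criterion fails.

For the converse, fix $m\ge2$ and take $n=m+1$, $C=3$, and $x^1=0$. Let $Q$ have unit diagonal, entries $Q_{i,i+1}=Q_{i+1,i}=-1/4$ for $i<m$, and zeros elsewhere. We never select the last variable, so the run does not converge.

Write $\rho=e-Qx$. Minimizing in coordinate $i\le m$ raises $x_i$ by $\rho_i$, adds $\rho_i/4$ to the neighboring residuals, and sets $\rho_i$ to zero. Thus $\rho\ge0$ throughout, which implies $\max_ix_i\le2$. The bounds never interfere, and $G_k$ is at least the selected residual.

For $\ell\ge1$, define index sequences recursively. Let $W_1=(1)$, and let $W_j$ consist of $\ell$ repetitions of $(j,W_{j-1})$. Each repetition begins with $j,j-1$, so it leaves $\rho_j$ at least $1/16$ of its previous value. By induction on $j$, if $W_j$ starts with $\rho_j\ge s$, then all its selected residuals are at least $16^{-j\ell}s$. Its length is at least $\ell^{j-1}$.

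Run $W_m$ for $\ell=1,2,\dots$ in turn. During stage $\ell$ we have $G_k\ge16^{-\ell^2-m\ell}$ and $k\ge(\ell-1)^{m-1}$. Hence

$$G_k\ge\exp\big(-O(k^{2/(m-1)})\big).$$

If $M_k>\exp(k^\gamma)$ for all large $k$, choose $m$ with $2/(m-1)<\gamma$. Then $M_kG_k\to\infty$, and the sequence is unsafe. ∎

## VI. GENERAL WORKING SET SELECTIONS

We return to problem (1). Checking (2) requires the whole gradient, whereas $G_B$ involves only the components in $B$. This suggests a cheaper safeguard for a heuristic selection, such as one confined to cached kernel columns.

Fix positive nonincreasing thresholds $t_k$. At iteration $k$, accept the set $B$ proposed by the heuristic if $G_B(x^k)\ge t_k$. Otherwise, use the selection of [3], which satisfies $n^2G_B\ge G$ by [3, Lemma II.3].

**Corollary VI.1:** With exactly solved subproblems, this method converges for every problem (1), every initial point, and every heuristic if and only if $\sum t_k=\infty$.

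*Proof:* By Theorem IV.4, $\sum G_k<\infty$. If $\sum t_k=\infty$, the proposal must be rejected infinitely often. At those iterations,

$$f(x^k)-f^*\le G(x^k)\le n^2G_k\to0.$$

Since $f(x^k)$ is nonincreasing, the run converges.

If $\lambda=\sum t_k<\infty$, apply Lemma III.1 with $s_k=t_k/\lambda$. Replace $Q$, $C$, and $x^k$ by $Q/\lambda$, $\lambda C$, and $\lambda x^k$. This multiplies each $G_k$ by $\lambda$, so every working set of the nonconvergent run is accepted. ∎

## VII. CONCLUSION

For nondecreasing $M_k$ and exact subproblem solutions, we have determined how far the working set requirement of [3] can be weakened in four classes of convex problems. It allows no growth for general continuously differentiable objectives. The critical growth exponent is $1$ for the SVM dual, but drops to $1/2$ for polynomials of degree four. Removing the single equality constraint from the SVM dual makes every polynomial rate of growth safe.

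Our sufficiency proofs use exact minimization and do not cover all the inexact steps allowed in [3]. The quartic examples need more variables as their exponent approaches $1/2$. Theorem IV.4 shows that this is unavoidable, but we have not determined the best exponent for each fixed $n$.

## REFERENCES

[1] E. Osuna, R. Freund, and F. Girosi, "Training support vector machines: An application to face detection," in *Proc. CVPR*, 1997.

[2] T. Joachims, "Making large-scale SVM learning practical," in *Advances in Kernel Methods: Support Vector Learning*. MIT Press, 1999.

[3] C.-C. Chang, C.-W. Hsu, and C.-J. Lin, "The analysis of decomposition methods for support vector machines," *IEEE Trans. Neural Networks*, vol. 11, 2000.

[4] D. Hush and C. Scovel, "Polynomial-time decomposition algorithms for support vector machines," *Machine Learning*, vol. 51, 2003.

[5] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *J. Mach. Learn. Res.*, vol. 8, pp. 303–321, 2007.

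[6] A. Beck, E. Pauwels, and S. Sabach, "Primal and dual predicted decrease approximation methods," *Math. Program.*, vol. 167, 2018.

[7] V. N. Temlyakov, "Weak greedy algorithms," *Adv. Comput. Math.*, vol. 12, 2000.

[8] V. N. Temlyakov, "Greedy approximation in convex optimization," *Constr. Approx.*, vol. 41, 2015.

[9] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv preprint, 2019.

[10] Z.-Q. Luo and P. Tseng, "On the convergence of the coordinate descent method for convex differentiable minimization," *J. Optim. Theory Appl.*, vol. 72, 1992.

[11] P.-W. Wang and C.-J. Lin, "Iteration complexity of feasible descent methods for convex optimization," *J. Mach. Learn. Res.*, vol. 15, pp. 1523–1548, 2014.

[12] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
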